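# AdaBoost Without Stopping: Consistency and Calibration from Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost often keeps predicting well long after it has fitted noisy labels exactly. Its classical consistency theorems, however, stop or penalize it before this happens, and its usual probability estimates degenerate when it is left running. We study AdaBoost in its resampling form, with the original step size, on data that contain many irrelevant binary features. The relevant features and the labels may have any joint distribution with positive Bayes risk. For superpolynomially many irrelevant features, and resamples that are a small fraction of the sample size $n$, we prove that overfitting is benign *simultaneously at all rounds $t\ge n$*. The vote interpolates the sample. After division by minus the logarithm of the training loss and clipping, it attains the best squared hinge risk over the span of the base class. When that span is dense, the classifier is Bayes consistent and the rescaled vote recovers the conditional class probabilities. The proof counts trajectories of the algorithm backwards in time.

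## 1 Introduction

A basic task in supervised learning is to combine simple classifiers into an accurate one. Given a sample $\{(z_i,y_i)\}_{i=1}^n$ with labels $y_i\in\{-1,1\}$, AdaBoost [1] builds a vote
$$F_t=\sum_{s=1}^t\alpha_sh_s$$
by greedily decreasing the exponential loss $\frac1n\sum_i e^{-y_iF_t(z_i)}$. Statistical theory treats the number of rounds $t$ as a regularization parameter:

- If the algorithm is penalized or stopped early, for instance after $n^{1-a}$ rounds with $0<a<1$, it is Bayes consistent for a rich base class [2, 3, 4].
- If it runs forever, it can fit the label noise, and in some examples it is then inconsistent [5].

Experiments often disagree with the second point. Breiman conjectured that the late rounds of AdaBoost behave like a random forest [6]. Mease and Wyner [7] observed, in simulations with label noise and irrelevant features, that the test error can keep falling after interpolation. Wyner et al. [8] conjectured that further rounds average out the fitted noise, leaving a smooth classifier with spikes at the training points. Meanwhile the standard probability estimate $(1+e^{-2F_t})^{-1}$ drifts to $0$ or $1$ [9]. This leaves two questions. When is AdaBoost consistent without stopping, and what does its vote then estimate?

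The closest rigorous results go through the maximum $\ell_1$-margin classifier, which boosting approaches as its step size tends to zero. Liang and Sur [10] compute its risk for Gaussian features in the proportional regime. Chinot et al. [11] treat sparse halfspaces with few corrupted labels. Stojanovic et al. [12] prove benign overfitting for noisy sparse halfspaces under Gaussian features, and Su et al. [13] study the continuous-time flow for least squares boosting. These results concern linear targets and specific designs. They also do not transfer to the original step size, for which AdaBoost need not maximize the margin [14].

In other models, irrelevant features are known to regularize. They induce a ridge penalty in least squares [15], and they can improve bagging [16]. Shamir [17] showed that they lead the maximum Euclidean margin classifier to minimize a squared hinge loss. We find the same loss in AdaBoost, although our argument does not identify the iterates with the solution of any margin problem. Specifically, we prove the following.

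- Theorem 1 shows that AdaBoost with resampling interpolates and satisfies an oracle inequality with leading constant one, uniformly over all $t\ge n$.
- Proposition 1 is the inequality behind the theorem. It limits the contribution of the irrelevant features to the training margins along the whole trajectory.
- Corollary 1 gives Bayes consistency and consistent probability estimates for every distribution with positive Bayes risk, when the base class has dense span.
- Corollary 2 establishes the spiked-smooth picture of [8] in this model, together with the collapse of the logistic estimate observed in [9].

We assume nothing about the smoothness of the target or the distribution of the relevant features. The algorithm uses no shrinkage, penalty or stopping rule. To our knowledge, no previous result gives consistent probability estimates for AdaBoost after it has interpolated noisy labels. Section 5 states what our assumptions leave open.

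## 2 Definitions and Notations

### 2.1 Data and Base Classifiers

Let $(X,Y)$ have a fixed distribution $\rho$ on $\mathcal X\times\{-1,1\}$. Write $f_*(x)=\mathbb E[Y\mid X=x]$, and let $R_*$ be the Bayes risk. The learner observes $Z=(X,\xi)$, where $\xi\in\{-1,1\}^p$ collects the irrelevant features. The sample consists of $n$ independent copies $(z_i,y_i)$ of $(Z,Y)$.

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ satisfying the usual measurability conditions. The base class is
$$\mathcal B=\mathcal H\cup\{\xi_1,\dots,\xi_p\}.$$
If $\mathcal H$ consists of the decision stumps on $X$, then up to signs $\mathcal B$ consists of the stumps on $Z$, so the learner need not know which features matter. For a linear combination $g$ of base classifiers, $\|g\|_1$ is the sum of the absolute values of its coefficients.

Our benchmark is the best squared hinge risk
$$\sigma^2=\inf_{g\in\operatorname{span}\mathcal H}\mathcal L(g),\qquad \mathcal L(g)=\mathbb E\,(1-Yg(X))_+^2 .$$
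Pointwise minimization gives $1\ge\sigma^2\ge\mathbb E(1-f_*^2)\ge2R_*$.

For a function $g$, let $\bar g=(y_ig(z_i))_{i\le n}$ be its margin vector. We call $\bar h$ the *column* of $h\in\mathcal B$. The *noise columns* $\bar\xi_1,\dots,\bar\xi_p$ are indexed by their feature. The *signal columns* are the distinct vectors $\bar h$ with $h\in\mathcal H$. For $a,b\in\mathbb R^n$ we write $\langle a,b\rangle=a\cdot b/n$ and $\|a\|_n^2=\langle a,a\rangle$.

### 2.2 AdaBoost with Resampling

We use boosting by resampling [18], with resample size $m$. Start from uniform weights $w_1$. Round $s$ has three steps.

1. Draw $m$ examples independently from $w_s$. Choose $h_s\in\mathcal B$ so that $h_s$ or $-h_s$ has the fewest errors on them, with any rule for ties.
2. Put $u_s=\bar h_s$. Compute the *edge* $r_s=w_s\cdot u_s$ and the step $\alpha_s=\frac12\log\frac{1+r_s}{1-r_s}$.
3. Set $w_{s+1,i}\propto w_{s,i}e^{-\alpha_su_{s,i}}$, normalized to sum to one.

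The steps are finite unless some base classifier or its negation fits the sample exactly. That event has vanishing probability by Lemma 4, and we discard it. Define
$$A_t=-\log\Big(\frac1n\sum_{i=1}^ne^{-y_iF_t(z_i)}\Big),\qquad \hat f_t=\operatorname{clip}(F_t/A_t),$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. The normalizer in step 3 equals $1/\cosh\alpha_s$, which gives the standard relations
$$w_{s,i}=w_{s+1,i}(1+r_su_{s,i}),\qquad w_{s+1}\cdot u_s=0, \tag{1}$$
$$A_t=\sum_{s\le t}\log\cosh\alpha_s,\qquad y_iF_t(z_i)\ge A_t-\log n. \tag{2}$$

### 2.3 Decomposition of the Vote

Put
$$\ell=\log p,\qquad\delta=\sqrt{\ell/m}.$$
Given a horizon $t$, split the rounds $1,\dots,t$ into consecutive *windows* of length $n$, the last possibly shorter. A round $s$ is

- *large* if $|r_s|>\delta/10$;
- *fresh* if it is not large, every column $u$ has $|w_s\cdot u|\le7\delta$, and $h_s$ is an irrelevant feature that is not selected again later in the same window;
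- *residual* otherwise.

Denote these sets of rounds by $\mathsf L_t$, $\mathsf F_t$ and $\mathsf R_t$. We write
$$F_t=G_t+N_t,\qquad G_t=\sum_{s\in\mathsf L_t\cup\mathsf R_t}\alpha_sh_s,\qquad N_t=\sum_{s\in\mathsf F_t}\alpha_sh_s .$$
It will turn out that $G_t$ carries the prediction and $N_t$ absorbs the label noise.

## 3 Benign Overfitting of AdaBoost with Irrelevant Features

We let $n\to\infty$, with $p$ and $m$ depending on $n$, under the following assumptions.

- **A.1 Base Class Condition:** $\mathcal H$ is fixed and has finite VC dimension $V$.
- **A.2 Label Noise Condition:** $\sigma^2>0$. This holds whenever $R_*>0$.
- **A.3 Irrelevant Feature Condition:** $\xi$ is uniform on $\{-1,1\}^p$ and independent of $(X,Y)$.
- **A.4 Growth Condition:** for an absolute constant $c_0>0$,
$$m\le c_0\sigma^2n,\qquad \frac{\log p}{m}\to0,\qquad\Big(\frac mn\Big)^2\frac{\log p}{\log n}\to\infty .$$

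The proof allows $c_0=10^{-7}$, which we have not optimized.

**Theorem 1.** *Under A.1–A.4:*

*(a) $\inf_{t\ge n}A_t/\log n\to\infty$ in probability. Hence, with probability tending to one, $F_t$ classifies every training point correctly for all $t\ge n$.*

*(b) For an independent test point $(Z,Y)$,*
$$\sup_{t\ge n}\ \mathbb E_{Z,Y}\big(Y-\hat f_t(Z)\big)^2\le\sigma^2+o_P(1).$$

Two cases illustrate A.4. If $m/n$ is a small fixed fraction, it asks only that $\log n\ll\log p\ll n$. If $m=\lfloor n/\log n\rfloor$ and $\log p\sim\log^4n$, it eventually holds for every distribution with $R_*>0$, so no parameter needs to depend on $\rho$.

In the first case, polynomially many features suffice for any fixed accuracy. For each $\varepsilon>0$ there is an exponent $a$ such that, with $p=\lceil n^a\rceil$ and $n$ large, the supremum in (b) is at most $\sigma^2+\varepsilon$ with probability at least $1-\varepsilon$. Otherwise a diagonal sequence would contradict the theorem.

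#### Motivation

The weights $w_s$ depend on all the data in a complicated way. The next inequality avoids having to describe them. Call $a\in[0,\varepsilon/\delta]^n$ *$\varepsilon$-feasible* if $a\cdot w\ge1-\varepsilon$ for every probability vector $w$ that satisfies $|w\cdot u|\le7\delta$ for all columns $u$. For large $n$, the definition immediately gives
$$\delta\|g\|_1\le\varepsilon/7\quad\Longrightarrow\quad(1-\bar g)_+\text{ is }\varepsilon\text{-feasible}. \tag{3}$$

**Proposition 1.** *Assume A.1–A.4 and fix $\varepsilon\in(0,1/10]$. With probability tending to one, for all $t\ge n$ and all $\varepsilon$-feasible $a$,*
$$a\cdot\bar N_t\le\Big(\tfrac12\|a\|_2^2+110\,\varepsilon n\Big)\sum_{s\in\mathsf F_t}\alpha_s^2+2\ell\,|\mathsf L_t|-3t\log n, \tag{4}$$
*and*
$$|\mathsf R_t|\le|\mathsf L_t|+2t/n. \tag{5}$$

A Gaussian heuristic explains (4). Selection favours a noise column of edge $r$ by a factor of at most about $\exp(r^2/2\|w\|_2^2)$. By (1), that column is orthogonal to the updated weights, which are close to $w$. If $U$ is standard Gaussian and $a\cdot w=1$, then
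$$\mathbb E\big[e^{r\,a\cdot U}\mid w\cdot U=0\big]=\exp\Big(\frac{r^2}{2}\|a\|_2^2-\frac{r^2}{2\|w\|_2^2}\Big).$$
When the two factors are multiplied, the unknown quantity $\|w\|_2$ cancels.

*Sketch of proof for Theorem 1.* To use orthogonality to the *updated* weights, we reconstruct each window backwards from a rounded copy of its final weights. This comparison of forward and reversed trajectories follows the idea of fluctuation theorems in statistical physics [19]. We then apply (4) twice. The first application shows that large rounds contribute a vanishing share of $A_t$. The second shows that $G_t/A_t$ has nearly optimal empirical squared hinge loss. Finally, $N_t$ is spread over so many features that $N_t/A_t$ vanishes at a test point. Section 4 gives the full proof.

### 3.1 Bayes Consistency and Class Probabilities

**Corollary 1.** *Assume A.1–A.4, and let $f_*$ lie in the $L^2$ closure of $\operatorname{span}\mathcal H$. Then, in probability,*
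$$\sup_{t\ge n}\mathbb E_Z\big(\hat f_t(Z)-f_*(X)\big)^2\to0,\qquad\sup_{t\ge n}\mathbb P_{Z,Y}\big(\operatorname{sign}F_t(Z)\ne Y\big)\to R_* .$$

Thus $(1+\hat f_t)/2$ consistently estimates $\mathbb P(Y=1\mid X)$. On $\mathbb R^d$, the closure condition holds for every $\rho$ if $\mathcal H$ contains the constant function and the $\pm1$ indicators of the orthants $\{x\le b\}$. These are trees with at most $d+1$ leaves.

The irrelevant features cannot simply be removed. Take $X$ uniform on $[0,1]$, with stumps whose thresholds are placed midway between consecutive sample points. When $p=0$, every interpolating vote is the nearest neighbour rule, which is inconsistent under label flips of constant probability in $(0,1/2)$ (compare [5]). Corollary 1 shows that adding independent coin flips as features makes the same procedure consistent.

### 3.2 The Spiked-Smooth Phenomenon

**Corollary 2.** *Assume in addition that $|f_*(X)|<1$ almost surely. The following hold uniformly over $t\ge n$.*

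*(a) For each $\zeta>0$, the fraction of training points with $|F_t(z_i)/A_t-y_i|>\zeta$ tends to zero in probability.*

*(b) On $\{f_*(X)\ne0\}$, the estimate $(1+e^{-2F_t(Z)})^{-1}$ converges in probability to $\mathbf 1\{f_*(X)>0\}$.*

The function $F_t/A_t$ is therefore close to the observed label at most training points, and close to the mean label at most test points. The probabilities survive interpolation. The logistic link loses them because it ignores the growing scale $A_t$.

## 4 Proofs

Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant. By A.4,
$$\delta\to0,\qquad\delta\ge n^{-1/2},\qquad \ell m/n\gg\sqrt\ell+\log n. \tag{6}$$
By Sauer's lemma there are at most $M=(n+1)^V$ signal columns, and hence at most $2p$ columns in all. Given $(x_i,y_i)_{i\le n}$, the noise columns are independent and uniform on $\{-1,1\}^n$. We write $U$ for such a uniform vector. For $v\in[0,\infty)^n$, put
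$$\Lambda_v(\theta)=\sum_i\log\cosh(\theta v_i),\qquad I_v(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_v(\theta)\}.$$

### 4.1 Proof of Proposition 1

We condition on $(x_i,y_i)_{i\le n}$ throughout this subsection.

#### Upper Bound on Selection Probabilities

A resample is a count vector $c\in\mathbb N^n$ with sum $m$, and the selected column maximizes $|c\cdot u|$. Under weights $w$, Hoeffding's inequality gives, for each fixed $u\in\{-1,1\}^n$,
$$\mathbb P\big(|c\cdot u/m-w\cdot u|\ge x\delta\big)\le2p^{-x^2/2}. \tag{7}$$

Let $\mathcal E$ be the event that every set $\{u:c\cdot u\ge b\}$ of uniform measure at least $n^2/p$, with $c$ a count vector, contains a noise column. There are at most $(n+1)^n(2n+1)$ such sets, and each is missed with probability at most $e^{-n^2}$. Hence $\mathbb P(\mathcal E)\to1$.

**Lemma 2.** *Fix data in $\mathcal E$, a probability vector $w$, and a column $u$ whose edge $r=w\cdot u$ satisfies $|r|\le\delta/10$. The probability $q$ that $u$ is selected under $w$ satisfies:*

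*(i) $q\le p^{-4}$ if some column $u'$ has $|w\cdot u'|>7\delta$;*

*(ii) $q\le p^{-1/5}$;*

*(iii) $q\le p^{-1}n^{-70}\exp I_w\big((1+\varepsilon)|r|\big)$.*

*Proof.* In case (i), selecting $u$ requires the resampled edge of $u$ or of $u'$ to deviate from its mean by at least $3\delta$. Apply (7).

For (ii) and (iii), fix the resample $c$ and define
$$S_\gamma(u)=\gamma\,c\cdot u-\sum_i\log\cosh(\gamma c_i),\qquad D(\gamma)=\sum_ik(\gamma c_i),$$
where $k(x)=x\tanh x-\log\cosh x=\int_0^xy\operatorname{sech}^2y\,dy$. For $x\ge0$ we have $\frac12x^2\operatorname{sech}^2x\le k(x)\le\log\cosh x$. Also $0\le D'\le m\le n$.

Let $\gamma$ be the largest multiple of $1/n$ in $(0,\sqrt\delta]$ with
$$D(\gamma)\le\ell-2\sqrt\ell-3\log n .$$
The function $e^{S_\gamma}$ is a probability density on the cube. Under it, $S_\gamma$ has mean $D(\gamma)$ and variance at most $2D(\gamma)\le2\ell$. Chebyshev's inequality and a change of measure give
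$$\mathbb P\big(S_\gamma(U)\ge D(\gamma)-2\sqrt\ell\big)\ge\tfrac12e^{-D(\gamma)-2\sqrt\ell}\ge n^2/p .$$
On $\mathcal E$, selection of $u$ therefore implies, for one choice of sign,
$$S_\gamma(\pm u)\ge D(\gamma)-2\sqrt\ell. \tag{8}$$

Put $\tau=\tanh\gamma$ and $\Phi(j)=\cosh(\gamma j)/\cosh^j\gamma$. Then $\Phi\ge1$ on $\mathbb N$, and
$$e^{S_\gamma(u)}=\prod_i\frac{(1+\tau u_i)^{c_i}}{\Phi(c_i)}. \tag{9}$$
Let $\Delta=4\sqrt\ell+3\log n+1=o(\ell)$. Unless $\gamma$ is the largest grid point, its maximality and (8) give
$$D(\gamma)\ge\ell-\Delta,\qquad S_\gamma(\pm u)\ge\ell-\Delta. \tag{10}$$
We bound the probability of selecting $u$ in three cases.

*Case 1: $\gamma$ is the largest grid point.* The counts are integers, so (8) gives
$$\gamma|c\cdot u|\ge\sum_i\gamma c_i\tanh(\gamma c_i)-2\sqrt\ell\ge m\gamma\tanh\gamma-2\sqrt\ell .$$
Thus $|c\cdot u|/m\ge\sqrt\delta/2\ge4\delta$. By (7), this has probability at most $2p^{-9/2}$.

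*Case 2: $\gamma\le\delta$.* Here $\sum_i\log\Phi(c_i)\ge D(\gamma)-m\gamma^2/2\ge\ell/2-\Delta$. By (9) and (10),
$$\prod_i(1\pm\tau u_i)^{c_i}\ge e^{3\ell/2-2\Delta}.$$
For a fixed grid point $\gamma\le\delta$ and a fixed sign, the left side has mean $(1\pm\tau r)^m\le e^{\ell/10}$. Markov's inequality and a union bound over at most $2n$ choices give probability at most $p^{-1.3}$.

*Case 3: the remaining values of $\gamma$.* By (10) and $\Phi\ge1$,
$$\gamma|c\cdot u|\ge\ell/2+m\log\cosh\gamma\ge\ell/2+m\gamma^2/3\ge0.8\,\gamma m\delta .$$
By (7), this has probability at most $2p^{-0.245}$. Adding the three cases proves (ii).

For (iii) we bound Case 3 more precisely. By (10) and Markov's inequality, its probability is at most
$$e^{\Delta-\ell}\sum_{\gamma,\pm}\mathbb E\,e^{S_\gamma(\pm u)},$$
where the sum runs over fixed grid points in $(\delta,\sqrt\delta]$ and both signs.

The multinomial law of $c$ is that of independent $\mathrm{Poi}(mw_i)$ counts conditioned on having sum $m$, an event of probability at least $1/(3\sqrt m)$. We may therefore use independent counts at the cost of a factor $3\sqrt m$. With $\mu_i=mw_i$, the $i$th factor of (9) then has mean
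$$e^{\tau\mu_iu_i}\ \mathbb E\big[1/\Phi\big(\mathrm{Poi}(\mu_i(1+\tau u_i))\big)\big].$$
Put $\theta=m\tau(1-\tau)$. Lemma 5 in Appendix A gives
$$\mathbb E\,e^{S_\gamma(\pm u)}\le3\sqrt m\,\exp\big(m\tau|r|-(1-\varepsilon/4)\Lambda_w(\theta)\big).$$
Since $(1-\tau)(1-\varepsilon/2)(1+\varepsilon)\ge1$ and $I_w\ge0$,
$$m\tau|r|-(1-\varepsilon/2)\Lambda_w(\theta)\le I_w((1+\varepsilon)|r|).$$
By convexity, $\Lambda_w(\theta)\ge n\log\cosh(\theta/n)\ge\ell m/(4n)$. Case 3 thus has probability at most
$$6n\sqrt m\;p^{-1}\exp\Big(\Delta-\frac{\varepsilon\ell m}{16n}+I_w((1+\varepsilon)|r|)\Big).$$
Together with (6) and Cases 1 and 2, this proves (iii). ∎

#### One Step Backwards

**Lemma 3.** *Let $v,a\in[0,\infty)^n$, $|r|\le1/20$ and $\alpha=\operatorname{artanh}r$. Suppose that*
$$\tfrac12\le\textstyle\sum_iv_i\le1,\qquad a\cdot v\ge1-3\varepsilon,\qquad\|a\|_\infty|r|\le\varepsilon. \tag{11}$$
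*Define $\psi(a,r,u)=\alpha\,a\cdot u-\frac12\alpha^2\|a\|_2^2-110\,\varepsilon nr^2$. Then*
$$e^{I_v((1+2\varepsilon)|r|)}\ \mathbb E\Big[e^{\psi(a,r,U)}\mathbf 1\{|v\cdot U|\le1/n\}\Big]\le e .$$

*Proof.* By symmetry assume $r\ge0$, and put $x=(1+2\varepsilon)r\le0.06$. The supremum defining $I_v(x)$ is attained at the $\theta$ for which $\sum_iv_i\tanh(\theta v_i)=x$. Convexity gives
$$\theta x\ge\Lambda_v(\theta)\ge n\log\cosh(\theta/2n).$$
Since $\log\cosh z\ge\frac13\min(z,z^2)$ for $z\ge0$, it follows that $\theta\le12nx\le n$.

Bound the indicator by $e^{1-\theta v\cdot U}$. Because $(\log\cosh)''\le1$,
$$\log\mathbb E\,e^{(\alpha a-\theta v)\cdot U}=\sum_i\log\cosh(\theta v_i-\alpha a_i)\le\Lambda_v(\theta)-\alpha\sum_ia_i\tanh(\theta v_i)+\tfrac12\alpha^2\|a\|_2^2 .$$
The inequality $\tanh z\ge z-z\tanh z$ for $z\ge0$ gives
$$\sum_ia_i\tanh(\theta v_i)\ge\theta\,(a\cdot v-\|a\|_\infty x)\ge\theta(1-5\varepsilon).$$
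Add $I_v(x)=\theta x-\Lambda_v(\theta)$ and use $\alpha\ge r$. The logarithm of the left side in the lemma is then at most
$$1+7\varepsilon\theta r-110\,\varepsilon nr^2\le1. \qquad ∎$$

#### Counting Trajectories

Give round $s$ the *score* $\psi_s=\psi(a,r_s,u_s)$ if it is fresh, $\psi_s=-2\ell$ if it is large, and $\psi_s=0$ otherwise. To prove (4), it suffices to show that $\sum_{s\le t}\psi_s\le-3t\log n$.

Let $\mathcal A$ be the grid in $[0,\varepsilon/\delta]^n$ with spacing $n^{-5}\varepsilon/\delta$, so that $|\mathcal A|\le n^{6n}$. Rounding a feasible $a$ up to this grid preserves feasibility. Since $\varepsilon/\delta\le\sqrt n$, it changes each score by at most $1$. We may therefore fix $a\in\mathcal A$ and aim for the bound $-4t\log n$.

*Records.* Let
$$\Gamma=\{0\}\cup\{e^{j/n^5}:j\in\mathbb Z,\ -3n^6\le j\le n^5\},\qquad|\Gamma|\le n^7,$$
and let $\lfloor\cdot\rfloor$ denote rounding down to $\Gamma$. Number the rounds of a window $1,\dots,k$, where $k\le n$. The *record* of the window consists of $\lfloor w_{k+1}\rfloor$ and, for each round $s$:

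- the index of the selected column;
- the numbers $\lfloor1+r_s\rfloor$ and $\lfloor1-r_s\rfloor$;
- the edge rounded away from zero to a multiple of $n^{-5}$, denoted $\tilde r_s$;
- one of the four types in the table below.

From a record and the data, define vectors backwards in time by
$$v_{k+1}=\lfloor w_{k+1}\rfloor,\qquad v_{s,i}=v_{s+1,i}\lfloor1+r_su_{s,i}\rfloor .$$
Thus $v_{s+1}$ depends only on the record and the columns selected *after* round $s$.

In an actual run, (1) writes $w_{s,i}$ as a product of at most $n+1$ factors in $[0,2]$. If one of them is below $e^{-3n}$, then $w_{s,i}\le2^ne^{-3n}$. Otherwise $v_{s,i}\ge e^{-(n+1)/n^5}w_{s,i}$. Hence
$$0\le v_s\le w_s,\qquad\|w_s-v_s\|_1\le n^{-3}. \tag{12}$$

Assign to each round of a record a factor $Q_s$ as follows.

| Type | $Q_s$ | Number of possible indices, given the later ones |
|---|---|---|
| large | $p^{-2}$ | at most $2p$ |
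| residual, with some absolute edge above $7\delta$ | $p^{-4}$ | at most $2p$ |
| other residual (a signal column, or one selected again later) | $p^{-1/5}$ | at most $M+n$ |
| fresh | see (13) | at most $p$ |

For a fresh round, put
$$Q_s=p^{-1}n^{-70}\exp\Big(1+I_{v_{s+1}}\big((1+2\varepsilon)|\tilde r_s|\big)+\psi(a,\tilde r_s,u_s)\Big) \tag{13}$$
if $|\tilde r_s|\le\delta$, $|v_{s+1}\cdot u_s|\le1/n$, and $(v_{s+1},a,\tilde r_s)$ satisfies (11). Otherwise put $Q_s=0$.

*Domination.* Suppose that $\mathcal E$ holds and $a$ is feasible. Let $q_s$ be the conditional probability of the selection made in round $s$. We claim that in every actual run
$$q_se^{\psi_s}\le Q_s .$$
For the first three types this follows from $q_s\le1$ and Lemma 2(i)–(ii).

In a fresh round, feasibility gives $a\cdot w_s\ge1-\varepsilon$. The conditions attached to (13) then follow from (1), (12) and $\|a\|_\infty\le\varepsilon/\delta$. Moreover $w_s\ge(1-\delta)v_{s+1}$, so
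$$I_{w_s}\big((1+\varepsilon)|r_s|\big)\le I_{v_{s+1}}\big((1+2\varepsilon)|\tilde r_s|\big).$$
Replacing $r_s$ by $\tilde r_s$ changes $\psi$ by at most $1$. Lemma 2(iii) now gives the claim.

Let $W_{k,a}$ be the sum of $\prod_sQ_s$ over all formal records whose indices are compatible with their types. It depends on the data but not on the history of the algorithm. Different sequences of selected indices have different records. Hence, whatever happened before the window,
$$\mathbb E\Big[\exp\sum_{s=1}^k\psi_s\ \Big|\ \text{data, history}\Big]\le W_{k,a}. \tag{14}$$

*Averaging over the noise columns.* Fix a formal record. Only its fresh factors are random. The column of its earliest fresh round appears in no later factor, because it is not selected again. It is also independent of the corresponding $v_{s+1}$. By Lemma 3, integrating over that column bounds its factor by $e^2p^{-1}n^{-70}$. We repeat this with the next fresh round, and so on.

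Now sum over records, choosing the indices from the last round to the first. The rounded numbers have at most $3n^{19}$ possible values per round. Each round therefore contributes at most
$$3n^{19}\big(2p^{-1}+2p^{-3}+(M+n)p^{-1/5}+e^2n^{-70}\big)\le n^{-50}.$$
There are at most $n^{7n}$ final vectors, so $\mathbb E\,W_{k,a}\le n^{7n-50k}$. By Markov's inequality, with probability at least $1-n^{1-n}$,
$$W_{k,a}\le n^{14n-50k}\qquad\text{for all }k\le n\text{ and }a\in\mathcal A .$$

Fix data for which this bound and $\mathcal E$ hold. A horizon $t\ge n$ has at most $2t/n$ windows. Applying (14) to them in turn gives, for every feasible $a\in\mathcal A$,
$$\mathbb E\Big[\exp\sum_{s\le t}\psi_s\ \Big|\ \text{data}\Big]\le n^{-22t}.$$
The probability that $\sum_{s\le t}\psi_s>-4t\log n$ for some such $a$ and some $t\ge n$ is therefore at most $\sum_{t\ge n}n^{6n-18t}$, which tends to zero. This proves (4).

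*Residual rounds.* Call a round *unusual* if it is not large and at least one of the following holds: some absolute edge exceeds $7\delta$; its column is a signal column; its column was selected in the previous $n$ rounds. By Lemma 2, each round is unusual with conditional probability at most
$$2p^{-3}+(M+n)p^{-1/5}\le n^{-3}.$$
The probability of at least $j$ unusual rounds among the first $jn$ is at most $\binom{jn}{j}n^{-3j}\le(e/n^2)^j$. Summing over $j\ge1$ shows that, with probability tending to one, at most $t/n$ of the first $t$ rounds are unusual, for every $t$.

If a residual round is not unusual, its column is selected again in the same window. The next such selection is large or unusual, and different residual rounds have different next selections. This proves (5). ∎

### 4.2 Proof of Theorem 1

In this subsection, $o_P(1)$ is uniform over $t\ge n$, and we drop the subscript $t$. We need a reference residual, which is constructed in Appendix B.

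**Lemma 4.** *Put $\lambda=\sigma^2\delta/500$. Let $g_\lambda$ minimize $\|(1-\bar g)_+\|_n^2+2\lambda\|g\|_1$ over $\operatorname{span}\mathcal B$, and let $b=(1-\bar g_\lambda)_+$. Then*
$$|\langle b,u\rangle|\le\lambda\ \text{ for every column }u,\qquad\|b\|_n^2\le\langle b,1\rangle\le1,$$
$$\|b\|_n^2=\sigma^2+o_P(1),\qquad\delta\|g_\lambda\|_1=o_P(1).$$
*Also, with probability tending to one, no column equals $\pm(1,\dots,1)$.*

#### 4.2.1 Upper Bound on the Large Rounds

Let $A_{\mathsf F}$ and $A_{\mathsf L}$ be the contributions of fresh and large rounds to $A$ in (2). Since $\delta\to0$, we have $\frac12\sum_{s\in\mathsf F}\alpha_s^2\le(1+\varepsilon)A_{\mathsf F}$. In a large round,
$$\log\cosh\alpha_s\ge\delta|\alpha_s|/30\ge\delta^2/300 .$$
In a residual round, $|\alpha_s|\le\delta/9$. Proposition 1 therefore gives, with probability tending to one,
$$\delta\|G\|_1\le64A_{\mathsf L}+t/n, \tag{15}$$
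and, for every $\varepsilon$-feasible $a$,
$$\langle a,\bar N\rangle\le\|a\|_n^2A_{\mathsf F}+C\varepsilon(1+\|a\|_n^2)A+600\frac mnA_{\mathsf L}-\frac{3t}{n}\log n. \tag{16}$$

By (3) and Lemma 4, $b$ is $\varepsilon$-feasible with probability tending to one. By (2), Lemma 4 and (15),
$$\langle b,\bar N\rangle=\langle b,\bar F\rangle-\langle b,\bar G\rangle\ge\|b\|_n^2A-\log n-\frac{\sigma^2}{500}\Big(64A_{\mathsf L}+\frac tn\Big).$$
Compare this with (16), using $A\ge A_{\mathsf F}+A_{\mathsf L}$, $t\ge n$ and $m/n\le c_0\sigma^2$. We obtain
$$\big(\|b\|_n^2-\sigma^2/4\big)A_{\mathsf L}+\frac tn\log n\le C\varepsilon A .$$
The classification of rounds does not depend on $\varepsilon$, which is arbitrary. Writing $\hat g=G/A$, we conclude that
$$\frac{A_{\mathsf L}}A=o_P(1),\qquad\frac{t\log n}{nA}=o_P(1),\qquad\delta\|\hat g\|_1=o_P(1). \tag{17}$$
Together with (2), this proves part (a).

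#### 4.2.2 Upper Bound on the Empirical Loss

Fix $g_0\in\operatorname{span}\mathcal H$ and $\kappa\in(0,1)$. Define
$$g=\kappa g_0+(1-\kappa)\hat g,\qquad a=(1-\bar g)_+,\qquad b_0=(1-\bar g_0)_+ .$$
By (3) and (17), for each fixed $\varepsilon$ the vector $a$ is $\varepsilon$-feasible for all $t\ge n$ with probability tending to one. It depends on the trajectory, which is allowed because (16) is uniform in $a$. From (2), (16) and (17),
$$\langle a,1-\bar G/A\rangle\le\frac{\langle a,\bar N\rangle+\|a\|_n\log n}{A}\le\|a\|_n^2+o_P(1)(1+\|a\|_n^2).$$
On the other hand,
$$(1-\kappa)\langle a,1-\bar G/A\rangle=\|a\|_n^2-\kappa\langle a,1-\bar g_0\rangle\ge\|a\|_n^2-\kappa\|a\|_n\|b_0\|_n .$$
Combining the two and dividing by $\kappa$ gives
$$\|a\|_n^2\le\|a\|_n\|b_0\|_n+o_P(1)(1+\|a\|_n^2).$$
By the law of large numbers for $\|b_0\|_n^2$, it follows that $\|a\|_n\le\mathcal L(g_0)^{1/2}+o_P(1)$.

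Coordinatewise, $(1-\kappa)(1-\bar G/A)_+\le a+\kappa\|g_0\|_\infty$. Let $\kappa\to0$, and then let $\mathcal L(g_0)\to\sigma^2$. This yields
$$\frac1n\sum_i\big(y_i-\operatorname{clip}\hat g(z_i)\big)^2\le\|(1-\bar G/A)_+\|_n^2\le\sigma^2+o_P(1). \tag{18}$$

#### 4.2.3 Upper Bound on the Test Loss

The clipped square loss is bounded and $4$-Lipschitz, and there are at most $2p$ columns. Symmetrization, contraction and Massart's finite class lemma (see [20]) give, for every $B>0$,
$$\mathbb E\sup_{\|g\|_1\le B}\Big|\mathbb E(Y-\operatorname{clip}g(Z))^2-\frac1n\sum_i(y_i-\operatorname{clip}g(z_i))^2\Big|\le CB\sqrt{\frac\ell n}+\frac C{\sqrt n}.$$
For $B=\varepsilon/\delta$, the right side is at most $C\varepsilon+o(1)$. By (17) and (18),
$$\mathbb E_{Z,Y}(Y-\operatorname{clip}\hat g(Z))^2\le\sigma^2+o_P(1).$$

The fresh rounds of one window use distinct irrelevant features, which are orthonormal in $L^2$. By Cauchy–Schwarz over the at most $2t/n$ windows, and by (17),
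$$\mathbb E_Z\Big(\frac{N(Z)}A\Big)^2\le\frac{2t}{nA^2}\sum_{s\in\mathsf F}\alpha_s^2\le\frac{6t}{nA}=o_P(1).$$
Since $|\hat f_t-\operatorname{clip}\hat g|\le|N|/A$, part (b) follows. ∎

## 5 Discussion

With many irrelevant features, AdaBoost with resampling needs no stopping rule. Those features absorb the label noise on the sample and average out at test points. The exponential loss drives the updates and supplies the scale $A_t$, while the rescaled vote is governed by the squared hinge loss. This explains how the classifier can remain accurate as its logistic probability estimate collapses, and it gives a replacement estimate that needs no held-out data.

Several questions remain open.

- We do not cover boosting by reweighting, or resamples of size $m=n$. The proof uses small resamples to ensure that a feature is rarely selected twice in a window unless its edge is large.
- Vanishing excess risk requires superpolynomial $p$ in our argument, because recording one round costs order $\log n$ nats. We do not know whether $p\gg n$ suffices, and we give no rate of convergence.
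- The irrelevant features enter only through stumps. Deep trees that mix relevant and irrelevant features, as in the experiments of [8], would require a new selection bound in place of Lemma 2.

## Appendix A: A Poisson Inequality

**Lemma 5.** *Let $\tau=\tanh\gamma>0$ be sufficiently small, and let*
$$\Phi(j)=\frac{\cosh(\gamma j)}{\cosh^j\gamma}=\frac{(1+\tau)^j+(1-\tau)^j}2 .$$
*For every $\mu\ge0$ and $J\sim\mathrm{Poi}(\mu)$,*
$$\log\mathbb E[1/\Phi(J)]\le-(1-C\sqrt\tau)\log\cosh(\tau\mu).$$

*Proof.* Put $x=\tau\mu$. Suppose first that $x\le\sqrt\tau$. The Poisson generating function gives
$$\mathbb E\Phi=\cosh x,\qquad\mathbb E\Phi^2=\tfrac12\big(e^{\tau x}\cosh2x+e^{-\tau x}\big).$$
Hence
$$\mathbb E(\Phi-1)^2=\tfrac12(e^{\tau x}-1)(\cosh2x-1)+(\cosh\tau x-1)+(\cosh x-1)^2\le C\tau x^2 .$$
Since $\Phi\ge1$, we have $1/\Phi\le1-(\Phi-1)+(\Phi-1)^2$. Thus $\mathbb E[1/\Phi]\le1-(1-C\tau)x^2/2$, and $\log\cosh x\le x^2/2$ finishes this case.

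Now suppose that $x>\sqrt\tau$, and put $\beta=\tanh x$. By convexity, $\log\cosh(\gamma J)\ge\log\cosh x+\beta(\gamma J-x)$. Therefore
$$\log\mathbb E[1/\Phi]\le-\log\cosh x+\beta x+\mu\big(e^{-\beta\gamma}\cosh\gamma-1\big)\le-\log\cosh x+C\tau x,$$
where we used $e^{-\beta\gamma}\cosh\gamma-1\le-\beta\tau+C\tau^2$. Finally, $\log\cosh x\ge\frac13\min(x,x^2)\ge\frac13\sqrt\tau\,x$. ∎

## Appendix B: Proof of Lemma 4

The problem is a finite-dimensional convex problem in the coefficients of the columns, and its minimum is attained. Its optimality conditions give $|\langle b,u\rangle|\le\lambda$ for every column and $\langle b,\bar g_\lambda\rangle=\lambda\|g_\lambda\|_1$. Hence $\langle b,1\rangle=\|b\|_n^2+\lambda\|g_\lambda\|_1$. Comparison with $g=0$ gives $\langle b,1\rangle\le\|b\|_n\le1$.

Let $\mathcal K$ be the closure in $L^2(\rho)$ of the convex cone
$$\{\phi(X,Y)-Yg(X):\phi\ge0,\ g\in\operatorname{span}\mathcal H\},$$
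and let $a^\circ$ be the element of least norm in $1+\mathcal K$. Its squared norm is $\sigma^2$. The projection conditions for a cone give
$$a^\circ\ge0,\qquad\mathbb E[a^\circ Yh(X)]=0\ \text{ for }h\in\mathcal H,\qquad\mathbb Ea^\circ=\mathbb E(a^\circ)^2=\sigma^2 .$$
Identify $a^\circ$ with its vector of sample values. Then $\langle a^\circ,1\rangle$ and $\|a^\circ\|_n^2$ both converge to $\sigma^2$ in probability.

By symmetrization and Massart's lemma, the maximum of $|\langle a^\circ,u\rangle|$ over signal columns is $O_P(\sqrt{\log(2M)/n})=o_P(\sqrt{\ell/n})$. By Hoeffding's inequality, its maximum over noise columns is at most $2\|a^\circ\|_n\sqrt{\ell/n}$ with probability at least $1-2/p$. So, with probability tending to one,
$$\max_u|\langle a^\circ,u\rangle|\le3\sigma\delta\sqrt{m/n}\le\lambda/2 .$$
As $\lambda\to0$ and $\langle a^\circ,1\rangle\to\sigma^2>0$, no column is then constant. Moreover,
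$$\|b\|_n^2-\|b-a^\circ\|_n^2=2\langle a^\circ,b\rangle-\|a^\circ\|_n^2\ge2\langle a^\circ,1-\bar g_\lambda\rangle-\|a^\circ\|_n^2\ge\sigma^2-\lambda\|g_\lambda\|_1-o_P(1).$$
Comparison with fixed near-minimizers of $\mathcal L$ gives $\|b\|_n^2+2\lambda\|g_\lambda\|_1\le\sigma^2+o_P(1)$. Subtracting, we find
$$\|b-a^\circ\|_n^2+\lambda\|g_\lambda\|_1=o_P(1), \tag{19}$$
which proves the remaining claims. ∎

## Appendix C: Proof of Corollary 1

We have $\mathcal L(g)\le\mathbb E(Y-g(X))^2$ for every $g$, and $\sigma^2\ge\mathbb E(1-f_*^2)$. The closure condition therefore gives $\sigma^2=\mathbb E(1-f_*^2)$. Since $\mathbb E[Y\mid Z]=f_*(X)$,
$$\mathbb E_{Z,Y}(Y-\hat f_t)^2=\sigma^2+\mathbb E_Z(\hat f_t-f_*)^2 ,$$
and Theorem 1 proves the first claim. The functions $F_t$ and $\hat f_t$ have the same sign, and the excess classification risk of that sign is at most $\mathbb E_Z|\hat f_t-f_*|$. ∎

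## Appendix D: Proof of Corollary 2

Apply (16) with $a=b$, and use (17) and Lemma 4. This gives
$$\langle b,\bar F/A\rangle\le\|b\|_n^2+\lambda\|\hat g\|_1+o_P(1)\le\langle b,1\rangle+o_P(1).$$
By (2) and (17), every coordinate of $\bar F/A$ is at least $1-o_P(1)$. Hence $\langle b,|\bar F/A-1|\rangle=o_P(1)$.

Under the closure condition, $1-Yf_*(X)$ belongs to $1+\mathcal K$ and has squared norm $\sigma^2$. It therefore equals $a^\circ$, which is thus positive almost surely. By (19) and Markov's inequality, for every $\zeta'>0$ the fraction of indices with $|\bar F_i/A-1|>\zeta$ is at most
$$\mathbb P(a^\circ\le2\zeta')+\frac{\langle b,|\bar F/A-1|\rangle}{\zeta\zeta'}+o_P(1).$$
Letting $\zeta'\to0$ proves (a). Part (b) follows from Corollary 1, because $\inf_{t\ge n}A_t\to\infty$ in probability. ∎
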